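# A short proof of convergence rates for the iteratively regularized Gauss–Newton method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kaltenbacher and Hofmann on convergence rates for the iteratively regularized Gauss–Newton method with *a priori* parameter choice. As in that theorem, the preimage space is reflexive and smooth, the solution satisfies a multiplicative variational inequality, the nonlinearity obeys a matching bound, the initial guess is close to the solution and the stopping constant is large. The proof shows that a sublevel set of the convex functional minimized in each step cannot leave a prescribed neighborhood of the solution. This one argument yields existence of the iterates, the Hölder rates and the rates for general index functions.

## 1. Introduction

Let $F:\mathcal D(F)\subseteq X\to Y$ act between real Banach spaces, where $X$ is reflexive and smooth (for instance, uniformly smooth). A solution $x^\dagger$ of the ill-posed equation

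$$F(x)=y \tag{1}$$

is to be recovered from data $y^\delta$ with

$$\|y-y^\delta\|\le\delta. \tag{2}$$

Fix $p,r\in(1,\infty)$ and an initial guess $x_0$. The iteratively regularized Gauss–Newton method (IRGNM) chooses $x_{k+1}$ as a minimizer over $\mathcal D(F)$ of

$$\Phi_k(x)=\|L_k(x)\|^r+\alpha_k\|x-x_0\|^p,\qquad L_k(x)=F(x_k)+F'(x_k)(x-x_k)-y^\delta. \tag{3}$$

The method is due to Bakushinskii [1]; see [2] for rates in Hilbert spaces and [8] for convergence in Banach spaces. The rate theorem considered here is that of Kaltenbacher and Hofmann [7, theorem 1]. Its original proof has two separate parts. The Hölder case uses Young-type inequalities and an implicit nonlinear recursion. The case of a general index function uses an induction with a case distinction and several inversions of index functions.

Hohage and Werner [4] treat general data misfit terms under a tangential cone condition. For multiplicative variational inequalities they follow the second of these inductions [4, lemma 3.3], and they also consider additive inequalities. Werner [10] works under a Lipschitz-type condition. Jin and Zhong [5] obtain Hölder rates for *a posteriori* stopping rules under a different nonlinearity condition, again by way of Young's inequality. In the analysis of a second order variant [6], the implicit recursion is resolved by a separate lemma.

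The complication in the proof of [7] arises because the source and nonlinearity conditions are applied at $x_{k+1}$, whose error is not yet known. That error then appears on both sides of the estimate. Our aim is to avoid this. We apply both conditions only at points that already satisfy the desired bounds, where they give explicit numbers. At such points, $\Phi_k(x)\le\Phi_k(x^\dagger)$ forces the bounds to be strict. Since this sublevel set is connected, the bounds hold on all of it.

Localizing a minimizer by convexity is a familiar device in statistics; see Hjort and Pollard [3, lemma 2] and, for penalized estimators, van de Geer [9]. We are not aware of an earlier use for the IRGNM. The hypotheses, the rate functions and the comparison with $x^\dagger$ come from [7], but no result of that paper is used in our proofs.

Throughout, $\mathcal B$ is the closed ball of radius $\rho>0$ around $x_0$. We assume that $\mathcal B\subseteq\mathcal D(F)$ (see remark 1) and that $F$ has a bounded linear Gâteaux derivative at each point of $\mathcal B$. Let $J_p$ be the derivative of $\frac1p\|\cdot\|^p$, so that $\|J_p(x)\|=\|x\|^{p-1}$ and $\langle J_p(x),x\rangle=\|x\|^p$. We write

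$$T=F'(x^\dagger),\qquad \xi=J_p(x^\dagger-x_0),\qquad t(x)=\|T(x-x^\dagger)\|,$$

and measure errors by the Bregman distance

$$D(x)=\tfrac1p\|x-x_0\|^p-\tfrac1p\|x^\dagger-x_0\|^p-\langle\xi,x-x^\dagger\rangle. \tag{4}$$

Both $t$ and $D$ are non-negative, continuous and convex, and both vanish at $x^\dagger$. Moreover, $D(x_0)=(1-\frac1p)\|x^\dagger-x_0\|^p$.

## 2. Variational inequalities and neighborhoods of the solution

Let $f:(0,\infty)\to(0,\infty)$ be an index function, that is, continuous and strictly increasing with $f(0+)=0$. The smoothness of $x^\dagger$ is expressed by

$$|\langle\xi,x-x^\dagger\rangle|\le G\big(t(x),\sqrt{D(x)}\big)\quad (x\in\mathcal B),\qquad G(t,d)=d\,f(t^2/d^2), \tag{5}$$

where

$$u\mapsto f(u)/\sqrt u\quad\text{is non-increasing.} \tag{6}$$

The function $G$ is increasing in $t$. It is non-decreasing in $d$ by (6), because $G(t,d)=t\,f(u)/\sqrt u$ with $u=t^2/d^2$. For $t=0$ or $d=0$ it is understood as a limit.

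The associated rate function is

$$\psi(s)=f\big(\Theta^{-1}(s)\big)^2=\frac{s^2}{\Theta^{-1}(s)},\qquad \Theta(u)=\sqrt u\,f(u). \tag{7}$$

It is an index function and satisfies $f(s^2/\psi(s))=\sqrt{\psi(s)}$. For $s=\Theta(u)$ we have $\psi(s)/s=f(u)/\sqrt u$. Hence $\psi(s)/s$ is non-increasing, that is,

$$\psi(\gamma s)\le\gamma\psi(s)\qquad(\gamma\ge1). \tag{8}$$

For $f(u)=\beta u^{\nu/2}$ with $\beta>0$ and $0<\nu\le1$, condition (6) holds and (5) is the Hölder-type inequality

$$|\langle\xi,x-x^\dagger\rangle|\le\beta\,D(x)^{\frac{1-\nu}2}\,t(x)^\nu\qquad(x\in\mathcal B). \tag{9}$$

In this case $\psi(s)=bs^\mu$ with $b=\beta^{2/(1+\nu)}$ and $\mu=2\nu/(1+\nu)$.

Given $m>0$, put $\omega(s)=\min\{\psi(s),m\}$. The truncation will keep the first iterates inside $\mathcal B$. The sets

$$M(s)=\{x\in\mathcal B:\ t(x)\le s,\ D(x)\le4\omega(s)\} \tag{10}$$

are closed and convex, and they increase with $s$.

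**Lemma 1.** *Let (5) and (6) hold, let $x^\dagger\in\mathcal B$ and let $\rho\|x^\dagger-x_0\|^{p-1}\le m$. Then $|\langle\xi,x-x^\dagger\rangle|\le2\omega(s)$ for all $s>0$ and $x\in M(s)$.*

**Proof.** By monotonicity of $G$ and $f$, the left-hand side is at most

$$G\big(s,2\sqrt{\psi(s)}\big)\le2\sqrt{\psi(s)}\,f\big(s^2/\psi(s)\big)=2\psi(s).$$

It is also at most $2\rho\|\xi\|\le2m$. □

## 3. Rates under *a priori* parameter choice

The nonlinearity condition of [7] requires, with exponents $c_1,\dots,c_4\ge0$,

$$\|(F'(z)-T)(x-x^\dagger)\|\le K\,t(x)^{c_1}D(x)^{c_2}\,t(z)^{c_3}D(z)^{c_4}\qquad(x,z\in\mathcal B). \tag{11}$$

The regularization parameters are positive and satisfy

$$\alpha_0\le1,\qquad\alpha_k\to0,\qquad1\le\alpha_k/\alpha_{k+1}\le\hat C. \tag{12}$$

We set $Q=\hat C^{1/(r-1)}$.

For $w=\psi$ or $w=\omega$, the function $h_w(s)=s^r/w(s)$ is $s^{r-1}$ times a positive, continuous, non-decreasing function. It is therefore an increasing bijection of $(0,\infty)$, and

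$$h_w^{-1}(\gamma\alpha)\le\gamma^{1/(r-1)}h_w^{-1}(\alpha)\qquad(\gamma\ge1). \tag{13}$$

The iteration is stopped at

$$k_*=\min\{k\ge0:\ \sigma_k\le\tau\delta\},\qquad\sigma_k=h_\psi^{-1}(\alpha_k), \tag{14}$$

with $k_*=\infty$ if $\delta=0$. Since $h_\psi(s)=s^{r-2}\Theta^{-1}(s)$ is the function $\varphi_r$ of [7], this is rule (23) of that paper.

We prove one statement that contains both parts of [7, theorem 1]. They are read off in corollary 1.

**Theorem 1.** *Assume (5), (6), (11), (12) and, for some $\bar s>0$,*

$$K\,s^{c_1+c_3}\big(4\psi(s)\big)^{c_2+c_4}\le\frac{s}{12Q}\qquad(0<s\le\bar s). \tag{15}$$

*Then there are $\varepsilon>0$ and $C\ge1$, depending only on $p,r,\rho,\bar s,f,\|T\|,\hat C$ and $(\alpha_k)$, with the following property. If $\|x^\dagger-x_0\|\le\varepsilon$ and $\tau\ge12C$, then for every $\delta\ge0$ and every $k<k_*$ the functional (3) has a minimizer over $\mathcal D(F)$. Each minimizer $x_{k+1}$ lies in $\mathcal B$ and satisfies*

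$$\|T(x_{k+1}-x^\dagger)\|\le C\sigma_k,\qquad D(x_{k+1})\le4C\psi(\sigma_k). \tag{16}$$

*For $\delta>0$,*

$$D(x_{k_*})\le4QC\tau\,\psi(\delta). \tag{17}$$

**Proof.** *Choice of constants.* Let $A=2p\,3^r$. Fix $m>0$ with $(2p+1)m\le\rho^p$ and $Q(Am)^{1/r}\le\bar s$. Define $s_k=h_\omega^{-1}(A\alpha_k)$, that is,

$$(s_k/3)^r=2p\,\alpha_k\,\omega(s_k). \tag{18}$$

Then $Qs_k\le\bar s$, and $s_k\le Qs_{k+1}$ by (12) and (13). Since $s_k\to0$, we have $\omega(s_k)=\psi(s_k)$ for large $k$. For these $k$, (13) gives $\sigma_k\le s_k\le A^{1/(r-1)}\sigma_k$. Hence there is $C\ge1$ with

$$\sigma_k/C\le s_k\le C\sigma_k\qquad\text{for all }k. \tag{19}$$

Choose $\varepsilon$ with $\rho\varepsilon^{p-1}\le m$, $\|T\|\varepsilon\le s_0$ and $\varepsilon^p\le\omega(s_0)$. Then $\|x^\dagger-x_0\|^p\le m<\rho^p$, lemma 1 applies, and $x_0\in M(s_0)\subseteq M(Qs_0)$.

*One step of the iteration.* We claim that for $k<k_*$,

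$$x_k\in M(Qs_k)\quad\Longrightarrow\quad\text{minimizers }x_{k+1}\text{ exist, and all of them lie in }M(s_k). \tag{20}$$

Write $s=s_k$. By (14) and (19), $\delta<s/12$. By (11) and (15),

$$\|(F'(z)-T)(x-x^\dagger)\|\le s/12\qquad\text{for }x,z\in M(Qs).$$

For $x\in M(Qs)$ consider the identity

$$\begin{aligned}L_k(x)-T(x-x^\dagger)={}&\big[F(x_k)-F(x^\dagger)-T(x_k-x^\dagger)\big]+(F'(x_k)-T)(x-x^\dagger)\\&-(F'(x_k)-T)(x_k-x^\dagger)+(y-y^\delta).\end{aligned}$$

Each of the first three terms has norm at most $s/12$. For the first term this follows from the mean value inequality on the segment $[x^\dagger,x_k]\subseteq M(Qs)$. Therefore

$$\|L_k(x)-T(x-x^\dagger)\|<s/3\qquad\text{for }x\in M(Qs). \tag{21}$$

The sublevel set $S=\{x\in X:\Phi_k(x)\le\Phi_k(x^\dagger)\}$ is closed and convex, and it contains $x^\dagger$. By (21) at $x^\dagger$ and (18), every $x\in S$ satisfies

$$\|L_k(x)\|^r+\alpha_k\big(\|x-x_0\|^p-\|x^\dagger-x_0\|^p\big)<(s/3)^r=2p\,\alpha_k\,\omega(s). \tag{22}$$

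In particular $\|x-x_0\|^p\le(2p+1)m\le\rho^p$, so $S\subseteq\mathcal B\subseteq\mathcal D(F)$. As $X$ is reflexive, the continuous convex functional $\Phi_k$ attains its minimum on $S$. Its minimizers over $S$ are exactly its minimizers over $\mathcal D(F)$.

Now let $x\in S\cap M(s)$. Inserting (4) and lemma 1 into (22) gives

$$\|L_k(x)\|^r+p\,\alpha_kD(x)<2(s/3)^r=4p\,\alpha_k\,\omega(s). \tag{23}$$

Thus $D(x)<4\omega(s)$ and $\|L_k(x)\|<2s/3$, and then $t(x)<s$ by (21). Both inequalities in (10) are therefore strict on $S\cap M(s)$, so this closed set is also open in $S$. It contains $x^\dagger$, and $S$ is connected. Hence $S\subseteq M(s)$, which proves (20).

*The rates.* Since $M(s_k)\subseteq M(Qs_{k+1})$, induction gives $x_{k+1}\in M(s_k)$ for all $k<k_*$. With (19) and (8), this yields (16). For $\delta>0$ it also gives $x_{k_*}\in M(Qs_{k_*})$, where $s_{k_*}\le C\tau\delta$. Now (17) follows from (8). □

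**Corollary 1** (Kaltenbacher and Hofmann [7, proposition 2 and theorem 1]). *Assume (11) and (12). In each of the following cases, if $\tau$ is sufficiently large and $x_0$ is sufficiently close to $x^\dagger$, the iterates are well defined up to the stopping index and the stated rates hold.*

*(i) Let (9) hold with $0<\nu\le1$ and $\beta$ sufficiently small. With $\mu=2\nu/(1+\nu)$, let*

$$c_1+\mu c_2\ge\tfrac12,\qquad c_3+\mu c_4\ge\tfrac12.$$

*Suppose that $c_1+rc_2$ and $c_3+rc_4$ both exceed $\frac12$, or else that $K$ is sufficiently small. Let $k_*$ be the first index with $\alpha_k^{1/(r-\mu)}\le\tau\delta$. Then*

$$D(x_{k_*})=O\big(\delta^{\frac{2\nu}{\nu+1}}\big)\qquad\text{as }\delta\to0,$$

*and for $\delta=0$,*

$$\|T(x_{k+1}-x^\dagger)\|=O\Big(\alpha_k^{\frac{\nu+1}{r(\nu+1)-2\nu}}\Big),\qquad D(x_{k+1})=O\Big(\alpha_k^{\frac{2\nu}{r(\nu+1)-2\nu}}\Big).$$

*(ii) Let (5) and (6) hold, let $c_1=c_3=\frac12$ and $c_2=c_4=0$, and let $K\le1/(12Q)$. With $k_*$ from (14),*

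$$D(x_{k_*})=O\big(f^2(\Theta^{-1}(\delta))\big)=O\big(\delta^2/\Theta^{-1}(\delta)\big)\qquad\text{as }\delta\to0,$$

*and for $\delta=0$, with $\varphi_r=h_\psi$,*

$$\|T(x_{k+1}-x^\dagger)\|=O\big(\varphi_r^{-1}(\alpha_k)\big),\qquad D(x_{k+1})=O\big(f^2(\Theta^{-1}(\varphi_r^{-1}(\alpha_k)))\big).$$

**Proof.** In case (ii), condition (15) is exactly $K\le1/(12Q)$.

In case (i), put $a=c_1+c_3$ and $c=c_2+c_4$, so that $a+\mu c\ge1$. Condition (15) reads

$$K(4b)^c\,s^{a+\mu c-1}\le1/(12Q).$$

If $a+\mu c>1$, this holds for small $s$. If $a+\mu c=1$ and $c>0$, it holds for small $\beta$. Otherwise $c_1=c_3=\frac12$ and $c_2=c_4=0$, and then $K$ is small by hypothesis.

Finally, $\sigma_k=(b\alpha_k)^{1/(r-\mu)}$, so the stopping rule in (i) is (14) with $\tau$ multiplied by $b^{1/(r-\mu)}$. The rates are (16) and (17). Since (9) persists when $\beta$ is increased, the thresholds for $\tau$ and $\|x^\dagger-x_0\|$ found for one admissible $\beta$ serve for all smaller ones. □

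The next two remarks reconcile our conventions with those of [7].

**Remark 1.** In [7] the hypotheses are imposed on a set containing a Bregman ball around $x^\dagger$. If $x$ and $x^\dagger$ are within distance $\rho$ of $x_0$, then

$$D(x)\le\langle J_p(x-x_0)-\xi,\,x-x^\dagger\rangle\le4\rho^p.$$

So for small $\rho$ and $\|x^\dagger-x_0\|\le\rho$, our ball $\mathcal B$ lies in that Bregman ball. Working on $\mathcal B\subseteq\mathcal D(F)$ is thus no additional restriction.

**Remark 2.** Formula (4) is the distance used in the proof in [7]; see (34) there. The definition printed in [7] has the arguments in the opposite order, which gives

$$D^*(x)=\tfrac1p\|x^\dagger-x_0\|^p-\tfrac1p\|x-x_0\|^p+\langle J_p(x-x_0),x-x^\dagger\rangle.$$

Theorem 1 and corollary 1 remain true with $D^*$ in place of $D$ in all hypotheses and conclusions.

To see this, let $z_\theta=x^\dagger+\theta v$ and $g(\theta)=\frac1p\|z_\theta-x_0\|^p$. The function $g$ is convex and differentiable, hence $C^1$. For $\theta\ge0$,

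$$D^*(z_\theta)=\int_0^\theta\big(g'(\theta)-g'(u)\big)\,du$$

is continuous, non-decreasing and at most $\theta(g'(\theta)-g'(0))$. So $M(s)$ is star-shaped about $x^\dagger$, which suffices for (21). Also $D^*(x_0)=\frac1p\|x^\dagger-x_0\|^p$, and the bound in remark 1 holds for $D^*$. The proof is therefore unchanged up to and including the existence of $x_{k+1}$.

Now take $v=x_{k+1}-x^\dagger$ and $\ell(\theta)=\|L_k(z_\theta)\|^r$. The convex function $\ell+p\alpha_kg$ is minimal at $\theta=1$, so its left derivative is non-positive on $(0,1]$. Hence, for these $\theta$,

$$\ell(\theta)-\ell(0)\le\theta\ell'_-(\theta)\le-p\alpha_k\theta g'(\theta)\le-p\alpha_k\big(D^*(z_\theta)+\langle\xi,z_\theta-x^\dagger\rangle\big).$$

With lemma 1 and $\ell(0)<(s/3)^r$, this gives (23) for $D^*$ on $[x^\dagger,x_{k+1}]\cap M(s)$. The connectedness argument then applies to this segment in place of $S$.

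## 4. Rates under *a posteriori* parameter choice

For completeness we include the rate estimate of [7, theorem 2]. Its original proof is already short, and the argument below is essentially that one, with the two cases merged. In this section $\mathcal B$ may be replaced by $\mathcal B\cap\mathcal D(F)$, and (6) is not used.

Assume the tangential cone condition

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\eta\|F(z)-F(x)\|\qquad(x,z\in\mathcal B), \tag{24}$$

and let $\eta+(1+\eta)/\tau\le\underline\theta<\overline\theta<1-2\eta$. Put $g_k=F(x_k)-y^\delta$. The iteration stops at the first index $k_*$ with $\|g_k\|\le\tau\delta$. Before that, one sets $x_{k+1}=x_0$ if $\|L_k(x_0)\|<\overline\theta\|g_k\|$. Otherwise $x_{k+1}$ minimizes (3), with $\alpha_k>0$ chosen so that

$$\underline\theta\|g_k\|\le\|L_k(x_{k+1})\|\le\overline\theta\|g_k\|. \tag{25}$$

The existence of such $\alpha_k$ and $x_{k+1}$ is a separate question, treated in [8, theorem 3] and [7, proposition 3]. We do not reprove it, and take it as a hypothesis here.

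**Theorem 2.** *Let $x^\dagger\in\mathcal B$ and $\delta>0$. Assume (24), and assume (5) wherever $D(x)>0$. Suppose that the steps just described can be carried out for all $k<k_*$. Then $k_*$ is finite and*

$$D(x_{k_*})\le(1+\eta)^2(1+\tau)^2\,\psi(\delta).$$

*In particular, $D(x_{k_*})=O(\delta^{2\nu/(\nu+1)})$ under (9).*

**Proof.** If $k<k_*$ and $x_k\in\mathcal B$, then (24) gives

$$\|L_k(x^\dagger)\|\le\eta\|g_k\|+(1+\eta)\delta\le\underline\theta\|g_k\|.$$

By (25) and minimality, $\|x_{k+1}-x_0\|\le\|x^\dagger-x_0\|$. This is also true when $x_{k+1}=x_0$. So all iterates lie in $\mathcal B$, and by (4) they satisfy $D(x_k)\le|\langle\xi,x_k-x^\dagger\rangle|$.

In both kinds of step, (24) yields $\|g_{k+1}\|\le\overline\theta\|g_k\|+\eta(\|g_k\|+\|g_{k+1}\|)$. The residuals thus decrease at least by the factor $(\overline\theta+\eta)/(1-\eta)<1$, and $k_*$ is finite.

By (24), $t(x_{k_*})\le s:=(1+\eta)(1+\tau)\delta$. If $D(x_{k_*})>\psi(s)$, then (5) would give

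$$\sqrt{D(x_{k_*})}\le f\big(s^2/\psi(s)\big)=\sqrt{\psi(s)},$$

a contradiction. Hence $D(x_{k_*})\le\psi(s)\le s^2/\Theta^{-1}(\delta)$, which is the assertion. □

## 5. Concluding remarks

The *a priori* theorem of [7], together with the existence of the iterates, reduces to the inclusion $S\subseteq M(s_k)$. Solution smoothness and nonlinearity interact only through the scalar condition (15).

This condition is somewhat weaker than the original hypotheses. In the Hölder case only the sum $c_1+c_3+\mu(c_2+c_4)$ has to be at least $1$. If it exceeds $1$, neither $\beta$ nor $K$ needs to be small, although the thresholds for $\tau$ and $\|x^\dagger-x_0\|$ depend on them. In corollary 1(ii) the bound on $K$ depends only on $r$ and $\hat C$, and the growth conditions (28)–(30) of [7] are not used.
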